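\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\def\Reals{{\mathbb R}}
\def\Ex{{\mathbf E}}
\def\Pr{{\mathbf P}}
\def\eps{\varepsilon}
\def\cL{{\mathcal L}}
\def\cD{{\mathcal D}}
\def\cA{{\mathcal A}}
\def\KL{\operatorname{KL}}
\def\tr{\operatorname{tr}}
\def\dif{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The Last Iterate of Mirror Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror Langevin dynamics is continuous-time mirror descent perturbed by noise that is matched to the potential function. For a convex objective on $\Reals^n$ at temperature $\eps$, the variational principle of Tzen, Raj, Raginsky, and Bach bounds the \emph{time-averaged} error on $[0,T]$ by $D/T+\eps n$, where $D$ is the initial Bregman divergence. This paper treats the error at time $T$ itself. We prove that, at every temperature, the same bound holds once $\eps n$ is multiplied by a factor of order $\log\min\{\kappa,n\log\kappa\}$, where $\kappa$ is the condition number of the potential. We also prove that this factor is necessary. Its order is optimal unless $\kappa$ is more than triply exponential in $n$, and in a wide range we find its leading constant, $1/2$. Already in dimension three, no bound independent of the potential exists. The upper bound combines the Bellman inequality with a thermodynamic uncertainty relation. The lower bound comes from an explicit potential that uses entropy to drive the objective upward at a prescribed moment.
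\end{abstract}

\section{Introduction}

The mirror Langevin dynamics (MLD)
\begin{align}\label{eq:MLD}
\mathrm dX_t=-\nabla f(Y_t)\dif t+\sqrt{2\eps\nabla^2\varphi(Y_t)}\dif W_t,\qquad Y_t=\nabla\varphi^*(X_t),\qquad Y_0=y_0,
\end{align}
for a convex objective $f:\Reals^n\to\Reals$ and a convex potential $\varphi$ reduces to mirror descent when $\eps=0$ and samples from $e^{-f/\eps}$ when $\eps>0$ \cite{ZPFP,Chewi}. Tzen, Raj, Raginsky, and Bach \cite{TRRB} identified \eqref{eq:MLD} as the solution of an optimal control problem. Its value function is built from the Bregman divergence $D_\varphi(z,y):=\varphi(z)-\varphi(y)-\langle\nabla\varphi(y),z-y\rangle$. If $\bar y$ minimizes $f$, their principle gives
\begin{align}\label{eq:avg}
\frac1T\int_0^T\Ex f(Y_t)\dif t-f(\bar y)\le\frac{D_\varphi(\bar y,y_0)}T+\eps n .
\end{align}
When $\eps=0$ the objective decreases along the trajectory, so \eqref{eq:avg} also controls $f(Y_T)$. When $\eps>0$ this step is unavailable, as is pointed out in \cite{TRRB}. The substitute offered there, \cite[Thm.~5]{TRRB}, compares $Y_t$ with the noiseless flow and requires $\eps$ to be exponentially small in $T$. This leaves open whether MLD is a descent method in any approximate sense, and whether \eqref{eq:avg} holds without the average.

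The existing theory does not decide these questions. Work on sampling \cite{Chewi,AC,CKP,CCRZ} controls the law of $Y_T$ through its distance to the Gibbs measure. Such bounds are informative only on the time scale of mixing, which can be arbitrarily longer than the time scale in \eqref{eq:avg}. Noisy mirror descent with a different noise model is studied in \cite{MS}. For stochastic gradient descent, the last iterate loses a factor logarithmic in the number of steps \cite{SZ}, and this loss is real \cite{HLPR}. In continuous time that factor becomes the divergent integral $\int_0^T(T-t)^{-1}\dif t$.

In this paper, we show that the divergence is cut off by \emph{entropy production}. To be much worse at time $T$ than at nearby times, the diffusion must keep accurate time. A relative accuracy $\delta$ costs entropy of order $\delta^{-2}$, and a potential with condition number $\kappa$ makes only about $n\log\kappa$ of it available. We then construct a potential that spends its entropy in exactly this way.

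\subsection{Brief summary of contributions}

Define the worst-case expected increase of the objective,
\begin{align}\label{eq:Lambda}
\Lambda(n,\kappa):=\sup\frac{\Ex f(Y_t)-f(y_0)}{\eps n}.
\end{align}
The supremum is over all $t,\eps>0$, all $y_0$, all convex $f$, and all potentials with $aI\preceq\nabla^2\varphi\preceq\kappa aI$ for some $a>0$, subject to the qualitative smoothness assumptions of Sec.~\ref{ssec:prelim}. For $n,\kappa\ge3$ put
\[
\ell:=\log\min\{\kappa,\;n\log\kappa\}.
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, with absolute constants $c,C>0$,
\begin{align}\label{eq:summary}
c\,\ell^{\,1-\frac1{n-1}}\;\le\;\Lambda(n,\kappa)\;\le\;\tfrac12\ell+\tfrac32\log\ell+C .
\end{align}
Thus $\Lambda$ is of order $\ell$ whenever $\ell\le e^n$, and it is unbounded in $\kappa$ for every fixed $n\ge3$. Moreover,
\begin{align}\label{eq:sharp}
\Lambda(n,\kappa)=\big(\tfrac12+o(1)\big)\log(n\log\kappa)
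\quad\text{as}\quad n\to\infty,\quad\frac{\log\kappa}{\log n}\to\infty,\quad\frac{\log\log\kappa}n\to0 .
\end{align}

The upper bound yields the last-iterate guarantee (Theorem~\ref{thm:last})
\[
\Ex f(Y_T)-f(\bar y)\le\frac{D_\varphi(\bar y,y_0)}T+\eps n\big(1+\Lambda(n,\kappa)\big).
\]
An expected error $O(1/T)$ therefore needs only $\eps=O(1/T)$. No Lipschitz or smoothness constant of $f$ enters. For self-concordant barriers, where $\kappa=\infty$, we obtain the same bound with a factor logarithmic in $n$ and $\eps T$.

The examples behind the lower bound have $D_\varphi(\bar y,y_0)\le10\,\eps nT$. Their time-averaged error is at most $11\eps n$, while their error at time $T$ can be an arbitrarily large multiple of $\eps n$. So the average in \eqref{eq:avg} cannot be removed, even at the price of a constant depending on the dimension.

\section{The upper bound}

\subsection{Some preliminaries}\label{ssec:prelim}

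An \emph{instance with condition number $\kappa$} is a pair $(f,\varphi)$ of functions on $\Reals^n$ such that
\begin{itemize}
\item $f$ is convex and $\nabla f$ is Lipschitz;
\item $\varphi$ is $C^2$, $\nabla^2\varphi$ is Lipschitz, and $aI\preceq\nabla^2\varphi\preceq\kappa aI$ for some $a>0$.
\end{itemize}
Two-sided Hessian bounds are also used in the proof of \cite[Thm.~5]{TRRB}. The coefficients of \eqref{eq:MLD} are then Lipschitz in $X_t$, so there is a unique strong solution. The letters $c,C$ denote positive absolute constants that may change from line to line.

Replacing $(f,\varphi,\eps)$ by $(f/\eps,\varphi/\eps,1)$ does not change $Y$, so \emph{we take $\eps=1$ in all lemmas and proofs}. Multiplying $\varphi$ by a constant slows down $Y$ by that constant. On functions of $x=\nabla\varphi(y)$ and of $y$, respectively, the generator is
\begin{align}\label{eq:gen}
\cL G=\tr\big(\nabla^2\varphi(y)\nabla^2G(x)\big)-\langle\nabla f(y),\nabla G(x)\rangle,\qquad
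\cL g=e^{f}\operatorname{div}\big(e^{-f}(\nabla^2\varphi)^{-1}\nabla g\big).
\end{align}
We use the second form only for smooth $\varphi$. We write $\Gamma(g,h):=\langle(\nabla^2\varphi)^{-1}\nabla g,\nabla h\rangle$ and $\Gamma(g):=\Gamma(g,g)$. Since $D_\varphi(z,y)=\varphi(z)+\varphi^*(x)-\langle z,x\rangle$, for each fixed $z$ we have
\begin{align}\label{eq:bellman}
\cL D_\varphi(z,\cdot)=n+\langle\nabla f(y),z-y\rangle\le n+f(z)-f(y).
\end{align}
This is the Bellman inequality behind \eqref{eq:avg}. Throughout, $\mu_t$ is the law of $Y_t$ and
\[
\xi_t:=f(Y_t)-f(y_0).
\]

For entropy computations we pass to \emph{regular} instances. In these, $f$ and $\varphi$ are smooth with bounded derivatives of orders two and higher, and $f$ is strongly convex. The initial law is $\mu_0=h_0\pi$, where $\pi\propto e^{-f}$ and $h_0$ is a positive constant plus a nonnegative $C_c^\infty$ function. The semigroup is symmetric in $L^2(\pi)$, so $\mu_t=h_t\pi$ with $\partial_th_t=\cL h_t$. Here $h_t$ is smooth, is bounded above and below, and lies in the domain of $\cL$. The free energy $F(\mu):=\KL(\mu\|\pi)$ satisfies
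\begin{align}\label{eq:dissipation}
\frac{\mathrm d}{\mathrm dt}F(\mu_t)=-\int\Gamma(\log h_t)\dif\mu_t .
\end{align}

Every instance started at a point is a limit of regular ones with the same $a$ and $\kappa$. To see this, mollify $f$ and $\varphi$, add a vanishing multiple of $|y|^2$ to $f$, and let $\mu_0\to\delta_{y_0}$ in the Wasserstein distance $W_2$. The coefficients of \eqref{eq:MLD} converge locally uniformly with uniform Lipschitz constants, so $Y_t$ converges in $L^2$. Expectations of quadratically growing functions therefore converge, and relative entropies between marginals are lower semicontinuous.

\subsection{Occupation, transport, and timing estimates}

The first lemma upgrades \eqref{eq:avg} to an exponential moment bound that does not depend on $\varphi$. As in \cite{SZ}, we compare with points other than the minimizer. Here we minimize the value function over a whole sublevel set.

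\begin{lemma}\label{lm:occ}
For every instance started at $y_0$, every $t>0$, and every $\beta\in(0,1)$,
\[
\frac1t\int_0^t\Ex\exp\big(\beta\,\xi_s^+/n\big)\dif s\le\frac1{1-\beta}.
\]
\end{lemma}
\begin{proof}
Fix $u\ge0$, let $B:=\{f\le f(y_0)+u\}$, and set
\[
V(x):=\min_{z\in B}D_\varphi(z,\nabla\varphi^*(x))=\varphi^*(x)-\Phi(x),\qquad\Phi(x):=\max_{z\in B}\{\langle x,z\rangle-\varphi(z)\}.
\]
The function $\Phi$ is convex, and its gradient is Lipschitz and takes values in $B$. Let $y=\nabla\varphi^*(x)$. On the set where $y\in B$ we have $V=0$ and $\nabla V=0$, hence $\nabla^2V=0$ a.e. At almost every other point, with $z=\nabla\Phi(x)$,
\[
\cL V=n-\tr(\nabla^2\varphi\,\nabla^2\Phi)+\langle\nabla f(y),z-y\rangle\le n-\big(f(y)-f(y_0)-u\big).
\]
It\^o's formula holds for functions with Lipschitz gradient because the diffusion is nondegenerate \cite[\S2.10]{Krylov}. Let $\xi$ be $\xi_s$ at an independent uniform time $s\in[0,t]$. Since $V\ge0$ and $V(X_0)=0$, we get
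\[
m(u):=\Ex(\xi-u)^+\le n\,\Pr(\xi>u).
\]
Thus $m(0)\le n$ and $m\le-nm'$ a.e., so $m(u)\le ne^{-u/n}$. Finally,
\[
\Ex e^{\beta\xi^+/n}=1+\frac\beta nm(0)+\frac{\beta^2}{n^2}\int_0^\infty e^{\beta u/n}m(u)\dif u\le1+\beta+\frac{\beta^2}{1-\beta}=\frac1{1-\beta}.\qedhere
\]
\end{proof}

The second lemma is \eqref{eq:bellman} with the point $z$ replaced by a measure. Let $\cD(\nu,\mu)$ be the minimum of $\Ex D_\varphi(Z,Y)$ over couplings of $Z\sim\nu$ and $Y\sim\mu$. The convexity argument in the proof is due to Cordero-Erausquin \cite{CE} and Ahn and Chewi \cite{AC}.

\begin{lemma}\label{lm:evi}
For a regular instance and any $\nu$ with finite second moment and $F(\nu)<\infty$,
\[
t\big(F(\mu_t)-F(\nu)\big)\le\cD(\nu,\mu_0)-\cD(\nu,\mu_t).
\]
\end{lemma}
\begin{proof}
Up to terms depending only on the marginals, $\cD(\nu,\mu_s)$ is half the squared $W_2$ distance between $\nu$ and the law of $X_s$. By Brenier's theorem the optimal coupling is $Z=\Psi(Y_s)$, where $\Psi=\nabla\Phi\circ\nabla\varphi$ and $\Phi$ is convex. The law of $X_s$ solves the continuity equation with the square-integrable velocity $-\nabla\log h_s(y)$. The formula for the derivative of $W_2^2$ \cite[Thm.~8.4.7 and Rem.~8.4.8]{AGS} gives, for a.e.\ $s$,
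\begin{align}\label{eq:dD}
\frac{\mathrm d}{\mathrm ds}\cD(\nu,\mu_s)=\Ex\langle\nabla\log h_s(Y_s),Z-Y_s\rangle .
\end{align}
The a.e.\ Jacobian $\nabla\Psi=\nabla^2\Phi\,\nabla^2\varphi$ has nonnegative eigenvalues. Its trace is at most the distributional divergence of $\Psi$, as one sees by mollifying $\Phi$ and applying Fatou's lemma. The change of variables formula for Brenier maps \cite{McCann} and an integration by parts now give
\[
\int\nu\log\nu-\int\mu_s\log\mu_s=-\Ex\log\det\nabla\Psi\ge-\Ex(\tr\nabla\Psi-n)\ge\Ex\langle\nabla\log\mu_s(Y_s),Z-Y_s\rangle .
\]
Adding $\Ex[f(Z)-f(Y_s)]\ge\Ex\langle\nabla f(Y_s),Z-Y_s\rangle$ shows that \eqref{eq:dD} is at most $F(\nu)-F(\mu_s)$. Integrate over $[0,t]$ and use $F(\mu_s)\ge F(\mu_t)$.
\end{proof}

The third lemma says that nearby times are hard to distinguish unless much free energy has been dissipated. It is a form of the thermodynamic uncertainty relation \cite{BS}. The idea of comparing with a time-rescaled evolution comes from that literature; see \cite{DS}.

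\begin{lemma}\label{lm:tur}
For a regular instance and $0\le u\le t/4$,
\[
\KL(\mu_t\|\mu_{t-u})\le\frac{2u^2}{t^2}\big(F(\mu_{t/2})-F(\mu_t)\big).
\]
\end{lemma}
\begin{proof}
Let $\beta:=1-2u/t\ge1/2$. For $s\in[t/2,t]$ put $q_s:=h_{t/2+\beta(s-t/2)}$ and $g_s:=\log(h_s/q_s)$. Since $\partial_sq_s=\beta\cL q_s$,
\begin{align*}
\frac{\mathrm d}{\mathrm ds}\int g_s\dif\mu_s
&=\int\big\{-\Gamma(\log h_s,g_s)+\beta\,\Gamma(\log q_s,g_s)\big\}\dif\mu_s\\
&=\int\big\{-(1-\beta)\Gamma(\log h_s,g_s)-\beta\,\Gamma(g_s)\big\}\dif\mu_s
\le\frac{(1-\beta)^2}{4\beta}\int\Gamma(\log h_s)\dif\mu_s .
\end{align*}
Integrate, using $g_{t/2}=0$, $q_t=h_{t-u}$, and \eqref{eq:dissipation}.
\end{proof}

\subsection{The main result}

The next lemma combines the three estimates. The geometry enters it only through the logarithm of a logarithmic moment.

\begin{lemma}\label{lm:key}
Fix an instance, $y_0$, and $t>0$. Let $\|\cdot\|$ be an inner-product norm such that $D_\varphi(z,y_0)\le nt$ whenever $\|z-y_0\|\le1$. Put $H:=\Ex\log(1+\|Y_t-y_0\|)$ and $S:=n(1+H)$. Then
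\[
\frac{\Ex\xi_t}n\le\min\Big\{8+\log S,\;\;\tfrac12\log S+\tfrac32\log(8+\log S)+4\Big\}.
\]
\end{lemma}
\begin{proof}
We may assume that $\Ex\xi_t\ge0$ and that $A:=\Ex\xi_t^+/n>1$. Set
\[
Z:=y_0+\frac{Y_t-y_0}{1+\|Y_t-y_0\|}.
\]
The map $Y_t\mapsto Z$ is injective, with Jacobian determinant $(1+\|Y_t-y_0\|)^{-n-1}$. For a regular instance, the law $\nu$ of $Z$ therefore satisfies $F(\nu)-F(\mu_t)=\Ex[f(Z)-f(Y_t)]+(n+1)H$. Lemma~\ref{lm:evi} gives $F(\mu_{t/2})\le F(\nu)+\frac2t\cD(\nu,\mu_0)$. Insert these in Lemma~\ref{lm:tur}, bound $\cD(\nu,\mu_0)$ by the independent coupling, and pass to the limit. For the original instance we obtain
\[
\KL(\mu_t\|\mu_{t-u})\le\frac{2u^2}{t^2}\Big(\Ex[f(Z)-f(Y_t)]+(n+1)H+\frac2t\Ex D_\varphi(Z,y_0)\Big),\qquad u\le t/4 .
\]
By convexity $f(Z)\le\max\{f(Y_t),f(y_0)\}$, so $\Ex[f(Z)-f(Y_t)]\le\Ex\xi_t^-\le nA$. Also $D_\varphi(Z,y_0)\le nt$. The bracket is thus at most $\Sigma:=n(A+2H+2)$.

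Let $\bar\mu$ and $\tilde\mu$ be the averages of $\mu_s$ over $[0,t]$ and over $[(1-\delta)t,t]$, where $\delta:=(16+\Sigma)^{-1/2}$. Then $\tilde\mu\le\bar\mu/\delta$. By convexity of relative entropy,
\[
\KL(\mu_t\|\bar\mu)\le\KL(\mu_t\|\tilde\mu)+\log\frac1\delta\le\frac23\delta^2\Sigma+\log\frac1\delta\le1+\frac12\log(19AS).
\]
The Donsker--Varadhan inequality and Lemma~\ref{lm:occ} give $\beta A\le\KL(\mu_t\|\bar\mu)-\log(1-\beta)$. With $\beta=1-1/A$ this becomes
\[
A\le\tfrac12\log S+\tfrac32\log A+\tfrac72 .
\]
Since $\frac32\log A\le\frac12A+\frac12$, it follows that $A\le8+\log S$. Substituting this back gives the second bound.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $n\ge1$ and $\kappa\ge1$,
\begin{align}\label{eq:up1}
\Lambda(n,\kappa)\le(1+\kappa^{-1/2})\log(1+\sqrt\kappa)\le\tfrac12\log\kappa+2\log2 .
\end{align}
For $\kappa\ge3$, with $S_0:=3n\log\kappa$, we also have
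\begin{align}\label{eq:up2}
\Lambda(n,\kappa)\le\tfrac12\log S_0+\tfrac32\log(8+\log S_0)+4 .
\end{align}
\end{theorem}
\begin{proof}
Let $\lambda:=1/(1+\sqrt\kappa)$ and $Z:=y_0+\lambda(Y_t-y_0)$. For a regular instance, the law $\nu$ of $Z$ satisfies
\[
F(\mu_t)-F(\nu)\ge(1-\lambda)\Ex\xi_t-n\log(1/\lambda).
\]
As a function of $X_t$, the point $Z$ is the gradient of a convex function. Hence $\cD(\nu,\mu_t)=\Ex D_\varphi(Z,Y_t)$. Applying Lemma~\ref{lm:evi} and passing to the limit, we get
\[
t\big\{(1-\lambda)\Ex\xi_t-n\log(1/\lambda)\big\}\le\Ex\big[D_\varphi(Z,y_0)-D_\varphi(Z,Y_t)\big]\le\frac a2\big(\kappa\lambda^2-(1-\lambda)^2\big)\Ex|Y_t-y_0|^2=0 .
\]
This proves \eqref{eq:up1}.

For a given instance, let $\Lambda_t$ be the supremum of $\Ex\xi_s/n$ over all starting points and all $s\le t$. It is finite by \eqref{eq:up1}. The Markov property gives
\begin{align}\label{eq:descent}
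\Ex f(Y_t)\le\Ex f(Y_s)+n\Lambda_t,\qquad0\le s\le t .
\end{align}
Suppose, as we may, that $\Ex\xi_t\ge0$. Then $\Ex\xi_s\ge-n\Lambda_t$ for all $s\le t$, and \eqref{eq:bellman} with $z=y_0$ yields
\begin{align}\label{eq:move}
\Ex D_\varphi(y_0,Y_t)\le nt(1+\Lambda_t).
\end{align}
The norm $\|\cdot\|:=\sqrt{\kappa a/(2nt)}\,|\cdot|$ is admissible in Lemma~\ref{lm:key}. For $\kappa\ge3$, \eqref{eq:up1} and \eqref{eq:move} give $\Ex\|Y_t-y_0\|^2\le\kappa(1+\Lambda_t)\le\kappa^2$. Hence $H\le\log(1+\kappa)$ and $S\le S_0$, which proves \eqref{eq:up2}.
\end{proof}

\subsection{Quantitative estimates}

Inequality \eqref{eq:descent} can replace the monotonicity of the objective in the deterministic argument of \cite{TRRB}. We also treat constrained problems. An \emph{$M$-self-concordant barrier} on a bounded open convex set $\Omega$ will mean a $C^3$ function $\varphi$ that has positive definite Hessian, tends to $+\infty$ at $\partial\Omega$, and satisfies
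\[
|\nabla^3\varphi(y)[e,e,e]|\le2M|e|_y^3,\qquad|e|_y^2:=\langle\nabla^2\varphi(y)e,e\rangle .
\]

\begin{theorem}\label{thm:last}
Let $f-\alpha\varphi$ be convex for some $\alpha\ge0$. For all $\eps,T>0$ and all $y_0,z$ in the domain,
\begin{align}\label{eq:last}
\Ex f(Y_T)-f(z)\le\frac\alpha{e^{\alpha T}-1}\,D_\varphi(z,y_0)+\eps n(1+L),
\end{align}
where the fraction is read as $1/T$ if $\alpha=0$, in each of the following cases:
\begin{enumerate}
\item $(f,\varphi)$ is an instance with condition number $\kappa$, and $L=\Lambda(n,\kappa)$.
\item $\varphi$ is an $M$-self-concordant barrier on $\Omega$, $f\in C^2(\Omega)$, and $L=C\log(2n+\eps M^2T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The right side of \eqref{eq:bellman} improves by $-\alpha D_\varphi(z,y)$. It\^o's formula for $e^{\alpha s}D_\varphi(z,Y_s)\ge0$ gives
\[
\int_0^Te^{\alpha s}\big(\Ex f(Y_s)-f(z)-n\big)\dif s\le D_\varphi(z,y_0).
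\]
Together with \eqref{eq:descent}, this proves \eqref{eq:last} with $L=\Lambda_T$, and hence case 1.

For case 2 we must bound $\Lambda_T$. The reduction to $\eps=1$ replaces $M^2$ by $\eps M^2$. First consider an instance on $\Reals^n$ whose potential satisfies the self-concordance inequality. Fix $y_0$ and $t\le T$ with $\Ex\xi_t\ge0$, and let $M_1:=\max\{M,1/(2\sqrt{nt})\}$. Along a ray $y_0+se$ with $|e|_{y_0}=1$, the second derivative of $\varphi$ is at least $(1+M_1s)^{-2}$, and at most $(1-M_1s)^{-2}$ while $M_1s<1$. Integrating, with $d:=|y-y_0|_{y_0}$, we find
\[
D_\varphi(y,y_0)\le d^2\quad\text{if }2M_1d\le1,\qquad\qquad M_1^2D_\varphi(y_0,y)\ge\log(1+M_1d)-1 .
\]
By the first inequality, $\|\cdot\|:=2M_1|\cdot|_{y_0}$ is admissible in Lemma~\ref{lm:key}. By the second and \eqref{eq:move}, $1+H\le4(1+M^2nT)(1+\Lambda_T)$. Therefore
\[
\Lambda_T\le8+\log\big(4n(1+M^2nT)\big)+\log(1+\Lambda_T).
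\]
Since $\Lambda_T$ is finite, $\Lambda_T\le C\log(2n+M^2T)$, whatever the value of $\kappa$.

For a barrier, the coefficients of \eqref{eq:MLD} are locally Lipschitz in $x\in\Reals^n$. There is no explosion, by \eqref{eq:bellman}, because $D_\varphi(z,\cdot)$ is coercive in $x$ and $f$ is bounded below. Let $Q:=\frac12|\cdot|^2$, define $\varphi_j^*:=(\varphi+Q/j)^*+Q/j$, and let $f_j$ be the Moreau envelope of $f$ with parameter $1/j$. Conjugation and the addition of convex quadratics preserve self-concordance with the same constant \cite[Ch.~2]{NN}. So $(f_j,\varphi_j)$ is an instance of the kind just treated. The coefficients converge locally uniformly, so the solutions converge in probability. As $f_j\ge\inf f$, Fatou's lemma transfers the bound on $\Lambda_T$ to $(f,\varphi)$.
\end{proof}

\section{The lower bound}

We now construct instances that nearly attain Theorem~\ref{thm:upper}. The objective depends on one coordinate. The other $n-1$ coordinates spread out, and the potential couples their expansion to an upward motion of the first. With a deadline near time $1$, the objective follows approximately the curve $\theta\log\frac1{1-t}$. For $\theta$ close to $n$, this is the steepest logarithmic growth that Lemma~\ref{lm:occ} permits.

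\subsection{Some preliminaries}

Let $n\ge3$. Write $y=(w,y')\in\Reals\times\Reals^{n-1}$ and $r:=|y'|$. For $0<\gamma\le1/4$ and $0<\theta\le n$ define, on the half-plane $r>0$,
\begin{align}\label{eq:phi}
v:=w-\gamma\theta\log r,\qquad\phi(w,r):=\frac{(v^+)^{1+\gamma}}{(1+\gamma)\,r^\gamma}.
\end{align}
The function $\phi$ is convex. Indeed, it is jointly convex in $(v,r)$ and nondecreasing in $v$, and $v$ is convex in $(w,r)$.

On $\{v>0\}$ we use the coordinates $\sigma:=\log(v/r)$ and $\rho:=\log r$. From now on $x$ denotes the scalar dual variable
\[
x:=\partial_w\phi=(v/r)^\gamma=e^{\gamma\sigma}.
\]
Direct differentiation shows that the Hessian of $\phi$ in $(w,r)$ is the quadratic form
\begin{align}\label{eq:hess}
\gamma x\,\big(v\dif\sigma^2+\theta\dif\rho^2\big).
\end{align}

Fix $0<\delta<1/8$ and $0<v_-<v_0\le n<v_+$ with $(v_-/v_0)^\gamma\ge1/2$. Put
\[
U:=\{y:\ \delta<x<2,\ v_-<v<v_+\},\qquad R:=(2/\delta)^{1/\gamma}\max\{v_+,1/v_-,1/\theta\}.
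\]
Let $y_0=(w_0,y_0')$ be a point with $x=1$ and $v=v_0$. On $U$,
\begin{align}\label{eq:height}
w-w_0=v-v_0+\gamma\theta\log\frac v{v_0}+\theta\log\frac1x\;\ge\;\theta\log\frac1{2x}-n\;>\;-3n .
\end{align}
Let $f$ be a smooth convex function of $w$ alone, with Lipschitz derivative. We choose it to have slope $1$ on $[w_0-3n,\infty)$ and a minimum at $w_0-4n$. Then $\bar y:=(w_0-4n,y_0')$ is a minimizer, and $f\ge f(y_0)-4n$ everywhere.

\begin{lemma}\label{lm:glue}
There are a constant $B$ and a smooth potential $\varphi$ such that $\varphi=\phi+Br$ near $\overline U$, the pair $(f,\varphi)$ is an instance with condition number $R^C$, and $D_\varphi(\bar y,y_0)\le5n$.
\end{lemma}
\begin{proof}
The quantities $n$, $1/\gamma$, $\theta^{\pm1}$, $v^{\pm1}$, $r^{\pm1}$, $x^{\pm1}$ are at most $R$ on $U$. So $U$ has a neighborhood $U'$ of radius $R^{-C}$ on which $|y|$ and the derivatives of $\phi$ up to order three are at most $R^C$, and on which \eqref{eq:hess} is at least $R^{-C}(\mathrm dw^2+\mathrm dr^2)$. Choose $B\le R^C$ with $\partial_r\phi+B\ge1$ on $U'$.

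Let $\varphi_0(y)$ be the supremum of the tangent planes of $\phi+Br$ at the points of $U'$, evaluated at $(w,|y'|)$. Each plane is increasing in both variables. So $\varphi_0$ is convex on $\Reals^n$, $R^C$-Lipschitz, and nondecreasing in $w$. It equals $\phi+Br$ on $U'$ by convexity of $\phi$. Its Hessian there is block diagonal, with blocks $\nabla^2\phi$ and $r^{-1}(\partial_r\phi+B)I_{n-2}$, and so it is at least $R^{-C}I$.

Let $\varphi_1$ be $s|y|^2$ plus a mollification of $\varphi_0$ at scale $s<1$. Then $2sI\preceq\nabla^2\varphi_1\preceq(R^C/s)I$ on $\Reals^n$. Take a smooth cutoff $\zeta$ that equals $1$ near $\overline U$, is supported in the neighborhood of half the radius, and has $C^2$ norm at most $R^C$. For small $s$, the $C^2$ norm of $\varphi_1-\varphi_0$ on the support of $\zeta$ is at most $sR^C$. Hence, if $s$ is a sufficiently negative absolute power of $R$, the function $\varphi:=\zeta\varphi_0+(1-\zeta)\varphi_1$ has Hessian between $R^{-C}I$ and $R^CI$. Its third derivatives are bounded.

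For such $s$ we also have $\varphi(\bar y)\le\varphi_0(\bar y)+1\le\varphi(y_0)+1$. Since $\partial_w\varphi(y_0)=1$, we get $D_\varphi(\bar y,y_0)\le4n+1$.
\end{proof}

On $U$, the generator \eqref{eq:gen} acts on functions of $(w,r)$ through the inverse of \eqref{eq:hess} and the measure
\[
e^{-w}r^{n-2}\dif w\dif r=ve^{-v}r^{n-1-\gamma\theta}\dif\sigma\dif\rho .
\]
Since $v=e^{\sigma+\rho}$, this gives
\begin{align}\label{eq:L}
\cL=\frac1{\gamma xv}\Big[\partial_\sigma^2-(v+\gamma)\partial_\sigma\Big]+\frac1{\gamma x\theta}\Big[\partial_\rho^2+(n-\gamma\theta-v)\partial_\rho\Big].
\end{align}
In particular,
\begin{align}\label{eq:Lx}
\cL x=-1,\qquad\Gamma(x)=\frac{\gamma x}v,\qquad\cL\log\frac1x=\frac1x\Big(1+\frac\gamma v\Big).
\end{align}
Thus $x$ counts down to the deadline, and it does so accurately when $\gamma/v$ is small.

For $j\in\{0,1\}$ put $n_j:=n-\gamma\theta+(1-2j)\gamma$ and $\omega_j(v):=v^{-\gamma}(v+\theta)^{n_j-1}e^{-v}$. For a function $k(v)$ let
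\[
\cA_jk:=\frac{\big(v(v+\theta)\omega_jk'\big)'}{\omega_j}=v(v+\theta)k''+\big[(1-\gamma)(v+\theta)+v(n_j-\theta-v)\big]k' .
\]
Substitution in \eqref{eq:L} gives
\begin{align}\label{eq:Lk}
\cL k=\frac{\cA_0k}{\gamma\theta x},\qquad\cL(r^{-\gamma}k)=\frac{\cA_1k-\gamma(n_1-v)k}{\gamma\theta v^\gamma}.
\end{align}

\subsection{Reaching the deadline}

Let $\tau$ be the exit time of $Y$ from $U$, and write $x_t,v_t$ for the values of $x,v$ at $Y_t$. Put $N:=\log(1/\delta)$. Dynkin's formula and \eqref{eq:Lx} give
\begin{align}\label{eq:time}
\Ex\tau\le1,\qquad\Ex\int_0^\tau\frac{\mathrm dt}{x_t}\le N .
\end{align}
The nonnegative function
\[
g(v):=\int_{v_0}^v\int_{v_0}^s\frac{\omega_0(u)}{s(s+\theta)\omega_0(s)}\dif u\dif s
\]
satisfies $\cA_0g=1$ and $g(v_0)=0$. By \eqref{eq:Lk} and \eqref{eq:time},
\begin{align}\label{eq:exit}
\Pr(v_\tau=v_\pm)\le\frac N{\gamma\theta\,g(v_\pm)} .
\end{align}
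If $v_+\ge\max\{n^2,C\}$, restricting the integral to $u\in[n,n+1]$ and $s\in[v_+-1,v_+]$ gives
\begin{align}\label{eq:high}
g(v_+)\ge e^{v_+}(2ev_+)^{-n-2}\ge e^{v_+/2}.
\end{align}
Finally, suppose that $\delta\le1/16$ and that the event $\{\tau>T,\ x_T\le8\delta\}$ has probability at least $p_0$. Then \eqref{eq:height} and the bound $f\ge f(y_0)-4n$ give
\begin{align}\label{eq:gain}
\Ex\xi_T\ge p_0\,\theta\log\frac1{16\delta}-4n .
\end{align}

In high dimension $v$ stays away from zero, and $x$ itself serves as the clock.

\begin{lemma}\label{lm:I}
Fix $0<\eta\le1/8$. For all $n$ sufficiently large in terms of $\eta$, and all $\gamma$ with $e^{-\eta^2n/2}\le\gamma\le\eta/2$, the construction gives an instance and a time $T\in[1/2,1]$ with
\[
\log\kappa\le\frac C\gamma\log\frac n\gamma,\qquad\frac{\Ex\xi_T}n\ge\frac{(1-4\eta)(1-5\eta)}2\log\frac n\gamma-C\log\frac1\eta .
\]
\end{lemma}
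\begin{proof}
Take
\[
\theta=(1-4\eta)n,\quad v_-=\eta n,\quad v_0=3\eta n,\quad v_+=n^2,\quad\delta=\eta^{-1}\sqrt{\gamma/n},\quad T=1-2\delta .
\]
Lemma~\ref{lm:glue} gives the bound on $\kappa$. We have $n_0\ge(1-\eta/2)n$, and $v+\theta\le(1-\eta)n$ for $v\le v_0$. So the logarithmic derivative of $(v+\theta)^{n_0}e^{-v}$ is at least $\eta/2$ on $[v_-,v_0]$. Restricting the integral to $s\in[v_-,v_-+1]$ and $u\in[v_0-1,v_0]$ gives $g(v_-)\ge n^{-2}e^{\eta^2n-1}$. Since $N\le n$, both probabilities in \eqref{eq:exit} tend to zero as $n\to\infty$, uniformly in $\gamma$.

By \eqref{eq:Lx} and \eqref{eq:time}, the martingale $x_{t\wedge\tau}+t\wedge\tau-1$ has second moment at most $4\gamma/v_-$. By Doob's inequality, its absolute value reaches $\delta$ with probability at most $4\eta$. If it does not, and $v_\tau\ne v_\pm$, then $\tau>T$ and $x_T\le3\delta$. Apply \eqref{eq:gain} with $p_0=1-5\eta$.
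\end{proof}

In fixed dimension $v$ often comes close to zero, and each such visit makes $x$ dip. We therefore correct the clock so that it ignores these dips.

\begin{lemma}\label{lm:II}
There is an absolute constant $b_0$ such that, for all $n\ge3$ and $b\ge\max\{n,b_0\}$, the construction gives an instance and a time $T\in[1/2,2]$ with
\[
\log\kappa\le b^{13},\qquad\frac{\Ex\xi_T}n\ge c\,(\log b)^{1-\frac1{n-1}}-4 .
\]
\end{lemma}
\begin{proof}
Take $\delta=1/b$, so that $N=\log b$, and
\[
\gamma=b^{-12},\quad\theta=\frac{n-1}{100}N^{-\frac1{n-1}},\quad v_-=n2^{-1/\gamma},\quad v_0=n,\quad v_+=b^2 .
\]
Below, $o(1)$ refers to $b\to\infty$, uniformly in $3\le n\le b$. For large $b$ we have $1/\theta\le b$, and Lemma~\ref{lm:glue} gives the bound on $\kappa$. On $\overline U$ we have $1/2\le v^\gamma\le1+o(1)$.

\emph{Exit through $v_\pm$.} By \eqref{eq:exit} and \eqref{eq:high}, $\Pr(v_\tau=v_+)=o(1)$. For the lower end, restrict the integral defining $g(v_-)$ to $s\in[v_-,\theta]$ and $u\in[n-1,n]$. Since $\int_{v_-}^\theta s^{\gamma-1}\dif s\ge1/(4\gamma)$,
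\[
g(v_-)\ge\frac{n^{-\gamma}(n-1)^{n_0-1}e^{-n}}{4\gamma\,(2\theta)^{n_0}} .
\]
The factor $1/\gamma$ cancels the one in \eqref{eq:exit}. As $|n_0-n|\le\gamma b$, we obtain
\[
\Pr(v_\tau=v_-)\le(8e+o(1))\,N\Big(\frac{2e\theta}{n-1}\Big)^{n-1}\le(8e+o(1))\Big(\frac e{50}\Big)^2<\frac1{10}.
\]

\emph{The corrected clock.} Define
\[
I(v):=\int_0^\infty(v+\theta+s)^{n_1-1}e^{-s}\dif s,\qquad p:=\frac{\theta^{n_1-1}}{I(0)},\qquad J(v):=1-\frac{p\,\theta\,I(v)}{(v+\theta)^{n_1}} .
\]
Since $I(0)\ge((n_1-1)/e)^{n_1-1}$, we have $p\le1/2$. The function $I$ is increasing, $I(v)/(v+\theta)^{n_1}$ is decreasing, and $J(0)=0$. Hence
\[
0\le J(v)\le1-(1+v/\theta)^{-n_1}\le nv/\theta .
\]
Let $k$ solve $k'=\gamma v^{\gamma-1}J$ with $k(n)=n^\gamma$, and set $K:=r^{-\gamma}k(v)=xv^{-\gamma}k(v)$. Then $K(y_0)=1$, and on $\overline U$
\[
0\le k'\le2\gamma b^2,\qquad|k-1|\le3\gamma b^4,\qquad\tfrac23x\le K\le3x .
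\]
We have $v(v+\theta)\omega_1k'=\gamma e^{-v}\{(v+\theta)^{n_1}-p\theta I(v)\}$ and $(e^{-v}I)'=-(v+\theta)^{n_1-1}e^{-v}$. Therefore $\cA_1k=\gamma v^\gamma\{n_1-v-(1-p)\theta\}$, and \eqref{eq:Lk} gives
\[
\cL K=-(1-p)+E(v),\qquad E(v):=\frac{n_1-v}{\theta v^\gamma}\big(v^\gamma-k(v)\big).
\]

\emph{Accuracy of the clock.} On $U$ we have $|v^\gamma-1|\le2\gamma|\log v|\le4\gamma(v^{-1/2}+b)$. So $|E(v)|\le C\gamma(b^7+b^3v^{-1/2})$. Next,
\[
\cA_0\sqrt v=\Big(\frac14-\frac\gamma2\Big)\frac{v+\theta}{\sqrt v}+\frac{\sqrt v}2(n_0-\theta-v)\ge\frac\theta{8\sqrt v}-b^3 .
\]
Dynkin's formula for $\sqrt v\le b$, together with \eqref{eq:time} and $x\le2$, gives
\[
\Ex\int_0^\tau v_t^{-1/2}\dif t\le16\big(\gamma b+b^3N/\theta\big)\le Cb^5 .
\]
Hence $\Ex\int_0^\tau|E(v_t)|\dif t\le C\gamma b^8=Cb^{-4}$. For the martingale part, \eqref{eq:L} gives
\[
\Gamma(K)=\frac{x}{\gamma v^{2\gamma}}\Big\{v\,k'^2+\frac{(vk'-\gamma k)^2}\theta\Big\}\le C\gamma b^9=Cb^{-3}.
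\]
By Doob's inequality and $\Ex\tau\le1$,
\[
\Ex\sup_{t\le\tau}\big|K(Y_t)-1+(1-p)t\big|\le Cb^{-3/2}.
\]

\emph{Conclusion.} With probability at least $1/2$, this supremum is less than $\delta$ and $v_\tau\ne v_\pm$. Let $T:=(1-4\delta)/(1-p)$. On that event $3\delta<K(Y_t)<1+\delta$ for $t\le T\wedge\tau$, and so $\delta<x_t<2$. Thus $\tau>T$ and $x_T\le\frac32\cdot5\delta$. Apply \eqref{eq:gain} with $p_0=1/2$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:lower}
For all $n\ge3$, $\kappa\ge3$, and $\eps,T>0$, there are an instance with condition number $\kappa$, a minimizer $\bar y$, and a starting point $y_0$ such that
\[
D_\varphi(\bar y,y_0)\le10\,\eps nT\qquad\text{and}\qquad\Ex f(Y_T)-f(y_0)\ge c\,\eps n\,\ell^{\,1-\frac1{n-1}} .
\]
In the regime of \eqref{eq:sharp}, the last expression can be replaced by $(\frac12-o(1))\,\eps n\log(n\log\kappa)$.
\end{theorem}
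\begin{proof}
By scaling, it suffices to treat $\eps=1$ and one value of $T$. The bound on $D_\varphi$ follows from Lemma~\ref{lm:glue} and $T\ge1/2$.

The instance $f=\varphi=\frac12|\cdot|^2$, started at $0$, has $\Ex\xi_1\ge n/4$. So we may assume that $\ell$ exceeds a large absolute constant, which absorbs the additive constants in Lemmas~\ref{lm:I} and~\ref{lm:II}.

If $\log\kappa\ge\max\{n,b_0\}^{13}$, apply Lemma~\ref{lm:II} with $b=(\log\kappa)^{1/13}$, and note that $\ell\le14\log b$.

Otherwise $\ell\le C\log n$. For every large $m$, Lemma~\ref{lm:I} with $\eta=1/8$ and $\gamma=1/16$ gives an instance in dimension $m$ with $\Ex\xi_T\ge cm\log m$. Its condition number is $m^{C_1}$ for an absolute constant $C_1$. Take $m:=\min\{n,\lfloor\kappa^{1/C_1}\rfloor\}$, so that $\log m\ge c\ell$. Form the direct sum of $\lfloor n/m\rfloor$ copies of this instance. On the remaining coordinates use the objective $0$ and the potential $\frac a2|\cdot|^2$. Increases and divergences add, and the condition number is unchanged. The copies occupy at least half of the coordinates, so $\Ex\xi_T\ge cn\ell$.

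In the regime of \eqref{eq:sharp}, fix $\eta$ and take $\gamma:=C\log(n\log\kappa)/\log\kappa$, where $C\ge1$ is the constant in Lemma~\ref{lm:I}. Then $\gamma\to0$ and $\log(1/\gamma)=o(n)$. So the lemma eventually applies, and its instance has condition number at most $\kappa$. Also $\log(n/\gamma)=(1-o(1))\log(n\log\kappa)$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give \eqref{eq:summary} and \eqref{eq:sharp}.

\begin{remark}
{\em In \cite{TRRB} the objective is required to be strictly convex and of Legendre type. Adding $s|y-\bar y|^2$ to $f$ achieves this and makes $\bar y$ the unique minimizer. As $s\to0$, the solution converges in $L^2$. The lower bounds therefore hold under those assumptions as well.}
\end{remark}

\section{Conclusion and future directions}

Mirror Langevin dynamics is a descent method up to an expected increase of $\eps n\Lambda(n,\kappa)$. This turns the variational principle of \cite{TRRB} into a last-iterate guarantee at every temperature. The time-averaged guarantee is the same for all potentials. The last-iterate guarantee must depend on the potential, though only through an iterated logarithm once $\kappa$ exceeds the dimension.

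Three questions remain open. First, for fixed $n$ and $\kappa\to\infty$, our bounds leave the exponent of $\log\log\kappa$ between $1-\frac1{n-1}$ and $1$. Second, we do not know whether $\Lambda(2,\kappa)$ is bounded. Third, we have not shown that the factor $\log T$ for self-concordant barriers is necessary, and it may be avoidable for particular barriers.

\end{document}
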